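# ON THE SCHEDULES OF OPTIMAL PARTNERS IN GAME SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the most informative partner in a game system can depend on the number of stages observed, when the strategy sets are finite and the states are conditionally independent and identically distributed. If denumerable state sets are allowed, a real sequence is the advantage of one partner over another if and only if it converges exponentially. Moreover, two strategies per player suffice to make the optimal partner follow any prescribed schedule. For finite state sets we give a system whose optimal partner changes at every stage, and we show that some schedules with ties cannot occur.

## 1. Introduction.

In the game systems of Kai and Kanō [1] the players choose their strategies independently and then watch a public sequence of states. Players cooperate by disclosing their strategies to one another. Let $J_{12:4}(t)$ be the information that players 1 and 2 together have on the strategy of player 4 after $t$ stages. If player 1 may take only one partner, his choice depends on the sign of

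$$D(t)=J_{12:4}(t)-J_{13:4}(t).$$

Four cases are listed in [1]: either $D(t)$ has a positive or a negative limit, or it tends to zero and is always positive or always negative. The numerical models there are classified from their limits and their first three stages. The problem of the present paper is what the sequence $D(t)$ can actually be when the states are conditionally independent and identically distributed.

The known results suggest regular behavior. Rényi [2] proved that the missing information on a finite parameter decreases exponentially, and Kanaya and Han [3] determined the exponent. Moscarini and Smith [4] ranked experiments by their Chernoff exponents for large samples. Mu, Pomatto, Strack and Tamuz [5] characterized large-sample Blackwell dominance for generic pairs of bounded binary experiments. Some irregularities are also known. A pair of experiments can be Blackwell ranked for two observations and not for three [5], two equivocation curves can cross [6], and the derivatives of a Poissonized information curve need not alternate in sign [7]. The closest result in spirit is that of Cover and Van Campenhout [8]: for a single observation, the subsets of a set of measurements can be ranked by error probability in any order compatible with inclusion. We know of no earlier description of the possible comparisons at all sample sizes together.

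The difficulty is that one distribution must serve for every $t$. A small change of it affects all stages, and at late stages the effect is in general far from linear. For the related return probabilities of finitely supported unbiased random walks there is even a rigidity theorem, due to Larsen [9].

In section 2 we construct a binary experiment with denumerably many outcomes whose information curve can be perturbed, exactly and at all stages at once, by any sufficiently small exponentially decreasing sequence. In section 3 we apply this to cooperation. With denumerable state sets, exponential convergence and the chain rule turn out to be the only restrictions on comparisons between groups of equal size. For instance, player 2 can be the better partner exactly at the prime stages. We then treat finite state sets, which are assumed in the cooperative part of [1]. The four cases are not exhaustive there either, but not every schedule with ties occurs. In the last section we discuss what remains open.

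## 2. Information in repeated binary experiments.

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. We shall use the following result of Rényi [2].

LEMMA 1. *Let $\Pi$ be a random parameter with finitely many values. Given $\Pi$, let $\xi_t$ consist of $t$ independent observations from a discrete distribution, different values of $\Pi$ giving different distributions. Then $E[H(\Pi|\xi_t)]\le C\kappa^t$ for some $C>0$ and $\kappa<1$.*

A *binary experiment* is a pair $W=(W_0,W_1)$ of distributions. Let $\theta$ be a fair bit, and let $\xi_t$ consist of $t$ independent observations from $W_\theta$. We put

$$H_W(t)=E[H(\theta|\xi_t)],\qquad I_W(t)=1-H_W(t).$$

For $0<\lambda<1$ we say that $W$ has *ratio* $\lambda$ if its outcomes are the integers and

$$W_0(k)=\nu_k>0,\qquad W_1(k)=\nu_k\lambda^k .$$

Such an experiment is the same thing as a Laurent series $F(z)=\sum_k\nu_kz^k$ with positive coefficients and $F(1)=F(\lambda)=1$. We denote by $\Gamma$ the positively oriented circle $|z|=\sqrt\lambda$, and we put

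$$h(x)=(1+x)\log(1+x)-x\log x,\qquad \omega(z)=\frac12\sum_{k=-\infty}^{\infty}h(\lambda^k)z^{-k-1}.$$

LEMMA 2. *The series $\omega$ converges for $\lambda<|z|<1$. It continues meromorphically to $\lambda^2<|z|<1/\lambda$, where its poles are $\lambda$ and $1$. For every experiment of ratio $\lambda$,*

$$H_W(t)=\frac1{2\pi i}\int_\Gamma F(z)^t\,\omega(z)\,dz. \tag{1}$$

PROOF. Put $a=\ln(1/\lambda)$. We have $h(x)\ln2=x-x\ln x+O(x^2)$ as $x\to0$, and $h(x)=xh(1/x)$. Hence, as $k\to+\infty$,

$$h(\lambda^k)\ln2=(1+ka)\lambda^k+O(\lambda^{2k}),\qquad h(\lambda^{-k})\ln2=1+ka+O(\lambda^k).$$

The main terms sum to rational functions with poles at $\lambda$ and at $1$. The error terms give series convergent in $\lambda^2<|z|<1/\lambda$.

A sequence of outcomes with sum $k$ has likelihood ratio $\lambda^k$. If its probability under $W_0$ is $w$, it contributes $\frac12wh(\lambda^k)$ to $H_W(t)$. The sum of these $w$ is the coefficient of $z^k$ in $F^t$, which gives (1). □

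Next we choose the experiment to be perturbed.

LEMMA 3. *Let $0<r<\lambda<1$. There are numbers $p\in(\lambda^2,\lambda)$ and $q\in(1,1/\lambda)$ which are not zeros of $\omega$, a number $L>0$, and a real rational function $F$ whose finite poles are simple and lie at $p$ and $q$, with the following properties.*

(a) *$F(1)=F(\lambda)=1$. The Laurent coefficients of $F$ in $p<|z|<q$ satisfy $\nu_k\ge\gamma\mu_k$ for some $\gamma>0$, where $\mu_k=\min(p^{-k},q^{-k})$.*

(b) *On the annulus $R=\{p\le|z|\le q\}$, $F$ takes no value in $\Delta=\{|\zeta|\le r\}\cup\{-L\}$.*

(c) *The curve $F(\Gamma)$ lies in $|\zeta|<L$ and winds once around $0$.*

PROOF. Fix $q\in(1,1/\lambda)$ with $\omega(q)\ne0$, and put

$$v(z)=\frac{z+p}{z-p}+\frac{q+z}{q-z},\qquad F(z)=z(\alpha+\beta v(z)),$$

$$\beta=\frac{\lambda^{-1}-1}{v(\lambda)-v(1)},\qquad \alpha=1-\beta v(1).$$

Then $F(1)=F(\lambda)=1$. As $p\uparrow\lambda$, $v(\lambda)\to+\infty$ while $v(1)$ stays bounded. So $\beta\to0$ through positive values and $\alpha\to1$. We fix $p$ so near to $\lambda$ that $\beta>0$, $\alpha p>r$ and $\omega(p)\neq0$. The expansion

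$$v(z)=2+2\sum_{j\ge1}(p/z)^j+2\sum_{j\ge1}(z/q)^j$$

gives (a) with $\gamma=2\beta p$.

Both terms of $v$ have nonnegative real part on $R\setminus\{p,q\}$, so $\operatorname{Re}(F(z)/z)\ge\alpha$ there. Hence $|F|\ge\alpha p>r$ on $R$, and $F(\Gamma)$ winds once around $0$.

Suppose that $F(z_j)=-L_j\to-\infty$ with $z_j\in R$. A subsequence of the $z_j$ tends to $p$ or to $q$. Along it $\operatorname{Re}(F(z_j)/z_j)$ is eventually negative, which is impossible. Thus (b) and (c) hold for all large $L$. □

THEOREM 1. *Let $0<r<\lambda<1$. There are an experiment $W$ of ratio $\lambda$ and a constant $c>0$ with the following property. For every real sequence $d=(d_t)$ with $|d_t|\le cr^t$ for all $t\ge 1$, there is an experiment $W^d$ of ratio $\lambda$ such that*

$$I_{W^d}(t)=I_W(t)+d_t\qquad(t=1,2,\dots).$$

The idea is to change the variable in (1) so that the form $\omega\,dz$ changes by the differential of a function of $F$. The effect on every $H_W(t)$ is then exactly linear. This is akin to Moser's deformation of volume forms [10] and to Richardson's linear evolution of moments in Hele-Shaw flow [11]. The work lies in passing the zeros of $\omega$ and in keeping the probabilities positive.

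PROOF. Let $W$ be the experiment defined by the function $F$ of Lemma 3. The constants implied by $O(\cdot)$ below do not depend on $c$ or $d$, and we shall decrease $c$ finitely many times.

Let $Z$ be the set of zeros and poles of $\omega$ in $R$. It is finite and symmetric under conjugation. It contains $\lambda$ and $1$, but not $p$ or $q$. Put

$$m(z)=\prod_{z_j\in Z}(z-z_j).$$

Choose closed annuli $R\subset R_1\subset R_2$ centered at $0$, each in the interior of the next and all inside $\lambda^2<|z|<1/\lambda$. We take $R_2$ so near to $R$ that $F$ omits $\Delta$ on $R_2$ and $\omega$ has no further zeros in $R_2$.

*Step 1. Encoding of the sequence.* Let $N\ge1$ bound the orders of the zeros of $m\omega$ in $R_2$. Define

$$A(\zeta)=\sum_{t\ge1}\frac{d_t}{t}\,\zeta^{-t}+B(\zeta),\qquad B(\zeta)=\frac1{\zeta+L}\,Q\Big(\frac1{\zeta+L}\Big).$$

Here $Q$ is the polynomial of degree less than $N\cdot\#F(Z)$ for which $A$ vanishes to order at least $N$ at each point of $F(Z)$. These points are finite and lie outside $\Delta$, so $Q$ exists and is unique by Hermite interpolation. Its coefficients are $O(c)$, and they are real by symmetry.

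The function $A$ is holomorphic on the Riemann sphere outside $\Delta$. It is $O(c)$ on each compact subset of that domain, and $A(\infty)=0$. Hence $A\circ F$ is holomorphic near $R_2$, is $O(c)$ on $R_2$, and vanishes at $p$ and $q$. By the choice of $Q$,

$$f(z)=\frac{A(F(z))}{m(z)\,\omega(z)}$$

is holomorphic near $R_2$. The maximum principle gives $f=O(c)$ on $R_2$. Also $f(p)=f(q)=0$.

*Step 2. The change of variable.* Write $\omega=\omega_0\prod_j(z-z_j)^{k_j}$, where the $k_j$ are integers and $\omega_0$ is holomorphic and without zeros near $R_2$. Then

$$\frac{\omega(z+m(z)y)}{\omega(z)}=\frac{\omega_0(z+m(z)y)}{\omega_0(z)}\prod_j\Big(1+y\,\frac{m(z)}{z-z_j}\Big)^{k_j}.$$

This is holomorphic in $(z,y)$ for $z$ near $R_2$ and $y$ small, and it equals 1 at $y=0$. Therefore

$$\Phi(z,y)=y\int_0^1\frac{\omega(z+s\,m(z)y)}{\omega(z)}\,ds=y+y^2\Phi_1(z,y),$$

where $\Phi_1$ is holomorphic and does not depend on $d$.

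For small $c$ and $z\in R_2$, the map $y\mapsto f(z)-y^2\Phi_1(z,y)$ is a contraction of a fixed small disc about $0$. Its fixed point $y(z)$ solves $\Phi(z,y(z))=f(z)$, and it is the uniform limit of the iterates of $0$. So $y(z)$ is holomorphic inside $R_2$, is $O(c)$, is real for real $z$, and vanishes at $p$ and $q$. Put

$$\varphi(z)=z+m(z)y(z).$$

Then $\varphi(z)=z+O(c)$, and $\varphi$ fixes $\lambda$, $1$, $p$ and $q$. For $z$ near $\Gamma$, integration along a segment gives

$$\int_z^{\varphi(z)}\omega(u)\,du=m(z)\,\omega(z)\,\Phi(z,y(z))=A(F(z)).$$

Differentiating, we obtain

$$\omega(\varphi(z))\,\varphi'(z)=\omega(z)+(A\circ F)'(z). \tag{2}$$

*Step 3. The new experiment.* Let $3\delta$ be the distance from $R_1$ to the boundary of $R_2$. By Cauchy's estimate, $\varphi'=1+O(c)$ within distance $2\delta$ of $R_1$. So for small $c$ and $z$ within $\delta$ of $R_1$, the map $u\mapsto z-(\varphi(u)-u)$ is a contraction of the disc $|u-z|\le\delta$. Its fixed point $\psi(z)=z+O(c)$ is holomorphic in $z$ and real for real $z$. It satisfies $\varphi(\psi(z))=z$, and by uniqueness $\psi(\varphi(z))=z$ on $R_1$.

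Put $\tilde F=F\circ\psi$. Since $\psi$ is injective and fixes $\lambda,1,p,q$, we have $\tilde F(1)=\tilde F(\lambda)=1$, and the only poles of $\tilde F$ in $R_1$ are simple poles at $p$ and $q$.

On the boundary of $R_1$ we have $\tilde F-F=O(c)$. Applying the maximum principle to $(z-p)(z-q)(\tilde F-F)$, we see that the residues $c_1,c_2$ of $\tilde F-F$ at $p,q$ are $O(c)$. Applying it again, we get

$$\tilde F-F=\frac{c_1}{z-p}+\frac{c_2}{z-q}+F_1(z),$$

with $F_1$ holomorphic and $O(c)$ on $R_1$. We expand the first two terms in $p<|z|<q$, and we apply Cauchy's estimates to $F_1$ on $|z|=p$ and $|z|=q$. The Laurent coefficients $\tilde\nu_k$ of $\tilde F$, which are real, then satisfy

$$|\tilde\nu_k-\nu_k|=O(c)\,\mu_k\quad\text{uniformly in }k.$$

By Lemma 3(a) they are all positive when $c$ is small. Thus $\tilde F$ defines an experiment $W^d$ of ratio $\lambda$.

*Step 4. Its information.* For small $c$, the curve $\varphi(\Gamma)$ is homotopic to $\Gamma$ in $\lambda<|z|<1$. By (1), (2) and $\tilde F\circ\varphi=F$,

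$$H_{W^d}(t)=\frac1{2\pi i}\int_\Gamma F(z)^t\,\omega(\varphi(z))\varphi'(z)\,dz=H_W(t)+\frac1{2\pi i}\int_{F(\Gamma)}\zeta^tA'(\zeta)\,d\zeta .$$

The term $\zeta^tB'(\zeta)$ is holomorphic in $|\zeta|<L$, so it contributes nothing by Lemma 3(c). The rest of $A'$ is $-\sum_{j\ge1}d_j\zeta^{-j-1}$. This series converges uniformly on $F(\Gamma)$, which winds once around $0$. Hence the last term equals $-d_t$. □

REMARK 1. The rate $r$ is essentially the best possible. The Chernoff coefficient of $W$ is $\kappa=\min_{\lambda\le x\le1}F(x)$. Since $\psi$ maps $[\lambda,1]$ onto itself, every $W^d$ has the same $\kappa$. The bound $h(x)\le C_sx^s$ for $0<s<1$ shows that $H_W(t)$ and $H_{W^d}(t)$ are $O(\kappa^t)$, so necessarily $r\le\kappa$. On the other hand, $\kappa\to\lambda$ as $p\uparrow\lambda$ in Lemma 3. Thus $r/\kappa$ can be made as near to 1 as we please.

REMARK 2. The minimum error probability in guessing $\theta$ is given by (1) with $h(x)=\min(1,x)$. Then $\omega$ is rational, with poles at $\lambda$ and $1$, and the proof is unchanged. So Theorem 1 also holds with $I_W(t)$ replaced by the maximum probability of a correct guess.

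## 3. Comparison of cooperative groups.

By a *system* we mean the following. Players $1,\dots,n$ have independent random strategies $\theta_1,\dots,\theta_n$, each with finitely many values. Given these, the state vectors $S_1,S_2,\dots$ are independent and identically distributed on a finite or denumerable set. We put $\xi_t=(S_1,\dots,S_t)$. For a group $G$ of players we write $\theta_G=(\theta_i)_{i\in G}$, and we denote by

$$K_G(t)=I(\theta_G;\xi_t)$$

the mutual information between $\theta_G$ and $\xi_t$, with $K_\emptyset=0$. For $j\notin G$, the chain rule and the independence of the strategies give

$$J_{G:j}(t)=H(\theta_j)-E[H(\theta_j|\theta_G,\xi_t)]=K_{G\cup\{j\}}(t)-K_G(t). \tag{3}$$

DEFINITION 1. The *advantage sequence* of a four person system is $D(t)=J_{12:4}(t)-J_{13:4}(t)$. Its *schedule* is the sequence of the signs of $D(t)$, with values in $\{-1,0,1\}$. A schedule is *strict* if it contains no $0$.

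DEFINITION 2. A sequence $e(t)$ *converges exponentially* if $e(t)=\ell+O(r^t)$ for some real $\ell$ and some $0<r<1$.

### A. Denumerable state sets.

The constructions below hide a bit by adding keys modulo 2, as in secret sharing [12]. We write $\oplus$ for this addition.

THEOREM 2. *Let $n\ge4$ and $0<r<1$. There are a constant $c>0$ and a sequence $b(t)\to1$ with the following property. For any real numbers $d^i_t$ with $|d^i_t|\le cr^t$, there is a system with a denumerable state set, in which every player has two equally probable strategies, such that*

$$J_{1i:n}(t)=b(t)+d^i_t\qquad(i=2,\dots,n-1;\ t=1,2,\dots).$$

*In particular, the ranking of the possible partners $2,\dots,n-1$ of player 1 can be prescribed freely at every stage, with or without ties, while each partnership obtains the total information on $\theta_n$ in the limit.*

PROOF. Choose $\lambda\in(r,1)$ and take $W$ and $c$ from Theorem 1. Put $b(t)=I_W(t)$, which tends to 1 by Lemma 1.

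Let the strategies be fair bits, and let the states of players 1 and $n$ be constant. For $2\le i\le n-1$, draw the states of player $i$ from the experiment $W^{d^i}$ with parameter $\theta_i\oplus\theta_n$, conditionally independently of the other players.

For fixed $i$, the bits $\theta_k\oplus\theta_n$ with $k\notin\{1,i,n\}$ are jointly independent of $(\theta_1,\theta_i,\theta_n)$. So the states of the players other than $i$ are of no use to the group $\{1,i\}$. Given $\theta_i$, the states of player $i$ form the experiment $W^{d^i}$ on $\theta_n$, possibly with its two labels exchanged. Hence $J_{1i:n}(t)=I_{W^{d^i}}(t)=b(t)+d^i_t$.

For the last assertion, take $d^i_t=cr^t/n$ times the prescribed rank of player $i$ at stage $t$, counted from the worst. □

With larger strategy sets we obtain a complete description, for all groups and all target players at once.

THEOREM 3. *Let a real sequence $e_G(t)$ be given for every nonempty $G\subset\{1,\dots,n\}$. The following conditions are equivalent.*

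(a) *There is a system, with a finite or denumerable state set, such that $K_G(t)-K_{G'}(t)=e_G(t)-e_{G'}(t)$ for all $t\ge1$ whenever $|G|=|G'|$.*

(b) *The sequence $e_G(t)-e_{G'}(t)$ converges exponentially whenever $|G|=|G'|$.*

PROOF. Suppose (a). Let $\Pi$ be the conditional distribution of $S_1$ given all the strategies. It takes finitely many values, and $\xi_t$ depends on the strategies only through $\Pi$. Hence

$$0\le I(\theta_G;\Pi)-K_G(t)=I(\theta_G;\Pi\,|\,\xi_t)\le E[H(\Pi|\xi_t)].$$

By Lemma 1 every $K_G(t)$ converges exponentially, and (b) follows.

Suppose (b). For each size, subtract the sequence of one group of that size from the sequences of all groups of that size. We may then assume that every $e_G$ converges exponentially. By Möbius inversion,

$$e_G(t)=\sum_{\emptyset\ne T\subset G}(\ell_T+d^T_t),\qquad |d^T_t|\le Cr^t,$$

with constants $\ell_T$, $C$ and $0<r<1$. It suffices to construct a system in which

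$$K_G(t)=\sum_{\emptyset\ne T\subset G}\big(b_{|T|}(t)+\ell_T+d^T_t\big) \tag{4}$$

for some sequences $b_1,\dots,b_n$, because the sum of the terms $b_{|T|}$ depends only on $|G|$.

We build the system from finitely many independent *blocks*. A block on a group $T$ gives one independent bit to each member of $T$. At each stage it emits an output whose distribution depends only on the sum $\sigma$ of these bits modulo 2. A player's strategy is the list of his bits, and each output is made part of the state of some player. By independence, $K_G(t)$ is the sum of the contributions of the blocks. We say that a block *adds $x$ at $T$* when it contributes $x$ to $K_G$ for every $G\supset T$.

In a block of the first kind all the bits are fair, and the outputs are drawn from an experiment $W^d$ of Theorem 1 with parameter $\sigma$. If $G$ misses a member of $T$, the bits held by $G$ are independent of $\sigma$. So the block adds $I_W(t)+d_t$ at $T$ and has no other effect. Fix an integer $N\ge\max(1,C/c)$. On each $T$ we put $N$ such blocks with $d=d^T/N$. Together they add $NI_W(t)+d^T_t$ at $T$.

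In a block of the second kind one member $i$ of $T$ has a bit of entropy $x\in(0,1]$, the other bits are fair, and the output is $\sigma$ itself. If $T=\{i\}$, the block adds $x$ at $T$. If $|T|\ge2$, its contribution to $K_G$ is

- $1$ when $G\supset T$;
- $1-x$ when $G\cap T=T\setminus\{i\}$;
- $0$ otherwise.

Thus it adds $x$ at $T$ and $1-x$ at $T\setminus\{i\}$.

We place the blocks of the second kind in the order of the sizes $s=n,n-1,\dots,1$. When we reach size $s$, the blocks of this kind already placed have added some constant $y_T$ at each $T$ of size $s$. Choose $B_s$ so that $B_s+\ell_T-y_T>0$ for all these $T$. Write this number as a finite sum of numbers $x\in(0,1]$, and put the corresponding blocks on $T$. They add nothing at any other group of size $s$ or larger. In the end (4) holds with $b_s(t)=NI_W(t)+B_s$. □

COROLLARY 1. *A real sequence is the advantage sequence of a four person system, with a finite or denumerable state set, if and only if it converges exponentially.*

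PROOF. By (3), $D=(K_{124}-K_{134})-(K_{12}-K_{13})$. This gives the necessity by Theorem 3. For the sufficiency, let $e_{124}$ be the given sequence and let all the other $e_G$ be zero. □

Advantages concerning different target players are tied together by (3). For example,

$$(J_{12:4}-J_{13:4})+(J_{13:2}-J_{14:2})+(J_{14:3}-J_{12:3})=0 .$$

By Theorem 3, the identities implied by (3) and exponential convergence are the only restrictions on the differences $J_{G:j}-J_{G':j'}$ with $|G|=|G'|$.

### B. Finite state sets.

We now consider four person systems with finite state sets.

COROLLARY 2. *Every finite sequence of signs $\pm1$ is the beginning of the schedule of a system with a finite state set and two equally probable strategies per player.*

PROOF. Take a system of Theorem 2 whose schedule begins in this way, and replace each integer state $k$ by $\max(-M,\min(k,M))$. As $M\to\infty$, the resulting partitions increase to the partition into points. Hence each $K_G(t)$ converges to its original value, and finitely many strict inequalities are preserved for large $M$. □

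The next example has the format of the numerical models of [1], with two strategies and two states for each player. It belongs to none of the four cases, even if finitely many stages are disregarded. It rests on the lattice oscillation familiar from large deviation theory [13].

EXAMPLE 1. Put $\varepsilon=1/401$ and $\rho=2\sqrt{\varepsilon(1-\varepsilon)}=40/401$. A *noisy copy* of a bit is a copy which is wrong with probability $\varepsilon$, independently of everything else. The strategies are fair bits, and the states at each stage are as follows.

- Player 1 has state 1 with probability $\rho$, and state 0 otherwise.
- Player 2 shows a noisy copy of $\theta_2\oplus\theta_4$ if the state of player 1 is 1, and an exact copy otherwise.
- Players 3 and 4 each show a noisy copy of $\theta_3\oplus\theta_4$.

We claim that $D(t)>0$ for all odd $t$ and $D(t)<0$ for all even $t$.

Let $H_t$ be the expected conditional entropy of a fair bit given $t$ noisy copies. As in the proof of Theorem 2,

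$$1-J_{12:4}(t)=\rho^tH_t,\qquad 1-J_{13:4}(t)=H_{2t}.$$

Let $U_t$ be the simple symmetric random walk, and put $g(k)=20^kh(400^{-k})$, which is an even function. The computation of Lemma 2 gives $H_t=\frac12\rho^tE[g(U_t)]$. So $D(t)$ has the sign of $E[g(U_{2t})]-E[g(U_t)]$.

We have $g(0)=2$. From $h(x)\ln2\le x(1+x-\ln x)$ we get $0<g(k)\le1.5(1+6k)20^{-k}$ for $k\ge1$. Hence

$$\sum_{k\text{ odd}}g(k)<1.1,\qquad\sum_{k\text{ even}}g(k)<2.1 .$$

Put $u_j=\binom{2j}{j}4^{-j}$. Then $P(U_{2j}=0)=u_j$ and $\max_kP(U_t=k)=u_{\lceil t/2\rceil}$. Since $u_{j+1}/u_j=(2j+1)/(2j+2)$, the sequence $ju_j^2$ increases and $(2j+1)u_j^2$ decreases.

For $t=2j-1$ we thus have $u_t>u_j/\sqrt2$, and

$$E[g(U_{2t})]\ge2u_t>1.1\,u_j>E[g(U_t)].$$

For $t=2j$ we have $u_t\le\sqrt{3/5}\,u_j$, and

$$E[g(U_{2t})]<2.1\,u_t<2u_j\le E[g(U_t)].$$

This proves the claim. Table 1 shows the first ratios of the missing information.

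Table 1

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $(1-J_{13:4}(t))/(1-J_{12:4}(t))$ | 2.03 | 0.76 | 1.71 | 0.73 |

Finally we show that Theorem 2 fails for finite state sets. We use Warren's theorem [14] in the form of Pollack and Roy [15]: $s$ real polynomials of degree at most $l$ in $k$ variables take at most $(C_ksl)^k$ sign patterns in $\{-1,0,1\}^s$, where $C_k$ depends only on $k$. Its use to count the branches of a computation follows Goldberg and Jerrum [16].

THEOREM 4. (a) *Only countably many sets occur as $\{t:D(t)=0\}$ in four person systems with finite state sets. In particular, some schedules occur in no such system.*

(b) *For all $N$ and $M$ there is a constant $C$ with the following property. Let $\tau\ge1$ and $0<\delta\le1/2$. Consider the four person systems with at most $N$ strategy profiles and at most $M$ state vectors in which $|D(t)|\ge\delta$ for all $t\le\tau$. The first $\tau$ terms of their schedules take at most $C(\tau+\log(1/\delta))^C$ values.*

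PROOF. We may fix the sizes of the strategy sets and of the state set. A system is then a point $x$ of a product of simplices. Put $\eta(u)=-u\log u$. By (3),

$$D(t)=H(\theta_{134},\xi_t)-H(\theta_{13},\xi_t)-H(\theta_{124},\xi_t)+H(\theta_{12},\xi_t).$$

Thus $D(t)$ is a sum of at most $4NM^t$ terms $\pm\eta(P(x))$. Each $P$ is a polynomial of degree at most $t+4$, with nonnegative coefficients and with values in $[0,1]$. It depends on the sequence of states only through the number of occurrences of each state. So at most $4N(t+1)^M$ different polynomials occur.

(a) On each relatively open face of the product of simplices, each $P$ is either identically zero or everywhere positive. So every $D(t)$ is real analytic there. It suffices to show that a sequence of analytic functions $f_t$ on a connected analytic manifold has only countably many zero patterns $\{t:f_t(x)=0\}$.

We use induction on the dimension, the case of a point being trivial. All points that lie on the zero set of no $f_t\not\equiv0$ have the same pattern. Let $f_t\not\equiv0$ and $f_t(x)=0$. In a local chart, some partial derivative of $f_t$, possibly of order zero, vanishes at $x$ and has nonzero gradient there. Hence the zero set of $f_t$ is covered by countably many connected analytic submanifolds of lower dimension. The induction hypothesis applies to each of them.

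(b) Let $l\ge2$ be an integer. On $[0,2^{-l}]$ we replace $\eta$ by $0$. On each interval $(2^{-i-1},2^{-i}]$ with $0\le i<l$ we replace it by its Taylor polynomial of degree $l$ at $2^{-i}$. There the Taylor term of order $j\ge2$ is at most $2^{-j}$ in absolute value. So the error is at most $l2^{-l}$ throughout $[0,1]$. Choose $l=O(\tau+\log(1/\delta))$ with $4NM^\tau l2^{-l}<\delta$.

Consider the polynomials $P-2^{-i}$ for $0\le i\le l$ and for all $P$ that occur up to stage $\tau$. Their number and degrees are polynomial in $l$ and $\tau$, and the number of variables is bounded in terms of $N$ and $M$. By Warren's theorem they have polynomially many sign patterns.

Each such pattern fixes the interval in which every $P(x)$ lies. It therefore fixes polynomials $\tilde D_1,\dots,\tilde D_\tau$ of degree at most $l(\tau+4)$ with $|D(t)-\tilde D_t(x)|<\delta$. In the systems under consideration, $D(t)$ has the sign of $\tilde D_t(x)$. A second application of Warren's theorem, to $\tilde D_1,\dots,\tilde D_\tau$, proves (b). □

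COROLLARY 3. *Choose a strict schedule by tossing a fair coin. With probability one, every system with a finite state set that has this schedule satisfies*

$$\min_{t\le\tau}|D(t)|<2^{-2^{\gamma\tau}}$$

*for some $\gamma>0$ and all large $\tau$.*

PROOF. Fix $N$ and $M$, and apply Theorem 4(b) with $\gamma=1/(2C)$ and $\delta=2^{-2^{\gamma\tau}}$. It allows $O(2^{\tau/2})$ initial segments, whose total probability is $O(2^{-\tau/2})$. We apply the Borel–Cantelli lemma and then let $N$ and $M$ vary over the integers. □

## 4. Discussion.

For conditionally independent and identically distributed states, the results may be arranged as follows.

(1) *Finite state sets, finitely many stages.* Every strict pattern of optimal partners occurs. So the signs at the first few stages do not in general determine the later ones.

(2) *Finite state sets, all stages.* The optimal partner may change forever, but only countably many sets of ties occur. A random strict schedule can be followed, if at all, only with advantages that become doubly exponentially small.

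(3) *Denumerable state sets.* Every schedule occurs with two strategies per player, and a strict one can be given an advantage of exactly $cr^t$ in absolute value, for any $r<1$. With arbitrary finite strategy sets, the advantage sequences are precisely the exponentially convergent sequences.

There is no conflict with the large-sample comparisons of [3], [4] and [5]. By Remark 1, the experiments of Theorem 1 all have the same Chernoff coefficient, so they lie where that criterion gives no decision. Theorem 1 shows that in this case the comparison can be completely arbitrary.

Two questions are not settled here. First, we have not exhibited a strict schedule that is impossible for finite state sets, since Corollary 3 leaves room for extremely small advantages. Second, Theorem 3 compares only groups of equal size. Between groups of different sizes there are inequalities such as $J_{123:4}\ge J_{12:4}$, and we do not know which sequences of rankings of all the groups can occur.
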